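# Chaining with Bandit Feedback: Optimal Regret for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the minimax regret exponent of the contextual bandit problem when the comparator policy has a smooth decision boundary and the losses are arbitrary, but fixed in advance. For contexts of bounded density in $d$ dimensions, a fixed number of actions, and boundaries of smoothness $\beta\ge1$, the regret is $T^{\max\{1/2,\,(d-1)/(d-1+\beta)\}+o(1)}$. This is the full-information exponent. For boundaries of finite volume we improve the exponent $d/(d+1)$ of Pasteris, Hicks and Mavroudis to the optimal $(d-1)/d$, still in polylogarithmic time per trial. Both results follow from a chaining theorem for arbitrary context and loss sequences. We also show that no such improvement is possible against an adaptive adversary.

## 1 Introduction

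In this paper we ask how hard it is to learn a decision boundary from bandit feedback. On each of $T$ trials we see a context, select one of $K$ actions, and observe the loss of that action alone. We wish to do nearly as well as a comparator policy whose decision boundary is regular. The losses need not be smooth or stochastic, and the comparator need not be optimal.

Pasteris, Hicks and Mavroudis [1] gave a polylogarithmic-time algorithm for this problem. For i.i.d. data in $[0,1]^d$ and a boundary of finite volume its regret is $\tilde{\mathcal O}(T^{d/(d+1)}K^{1/(d+1)})$. For smoother boundaries, the best bound that we know of comes from running EXP4 [3] on a cover of the class. Both methods explore at the same rate everywhere. We show that fast exploration can be confined to the vicinity of the unknown boundary, together with places where it pays for itself. The exponents of $T$ change as follows.

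| Decision boundary | Previous | This paper (optimal) |
|---|---|---|
| finite length, $d=2$ | $2/3$ | $1/2$ |
| convex, $d=3$ | $2/3$ | $1/2$ |
| finite volume | $\frac d{d+1}$ | $\frac{d-1}d$ |
| smoothness $\beta$ | $\frac{d-1+\beta}{d-1+2\beta}$ | $\max\{\frac12,\frac{d-1}{d-1+\beta}\}$ |

Our algorithm needs only an upper bound on $\beta$. The subpolynomial factor in its regret is large, so our contribution is to settle the exponents rather than to give a practical method.

We now turn to earlier work. Smooth boundaries and box-counting boundaries are standard in classification [4, 5]. Bandit algorithms that refine a partition [9, 10] assume regular losses, and active learning of smooth boundaries [11] assumes a noise condition. The sequel [2] to [1] adapts the bin size locally but keeps one learning rate. Chaining under partial feedback was studied in [6, 7, 8]. The bandit bounds of [6, 7] do not reach the full-information rate. The $\sqrt T$ bound of [8] needs small supremum-norm entropy, which is infinite for our classes, and its bracketing bounds are no better than those of EXP4.

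The closest work in technique is that of Zhang [12] who, following [13], obtained near-optimal switching regret with an unknown number of switches. We share three of its ideas: separating main trials from test trials, randomising the learning rates of the tests, and paying for faster learning with observed improvement. That work tunes one global rate. We must tune a different rate in every region, where the candidate regions overlap and are finer than the first tests can locate. Our recursive *scout* does this.

Our bettor is a variant of the CBA algorithm [14] with a fixed-share step [16]. Our managers use bandit specialists [15], the weights of online set cover [17], and restarts in the manner of [18]. Our adaptive lower bound is modelled on [19].

## 2 Notation

We write $[n]:=\{1,\dots,n\}$, and $\log$ for the base-2 logarithm. For a sequence $(f_t)$ and a set $I$ of trials, $f(I):=\sum_{t\in I}f_t$. The vector $x_{-i}$ is $x$ without its $i$-th component. We assume that $2\le K\le T$. The notation $\mathcal O^*$ hides a factor $\exp(\mathcal O(\sqrt{\ln T\ln\ln T}))=T^{o(1)}$. Running times count operations on real numbers.

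## 3 Results

### 3.1 The General Result

Before play, Nature fixes contexts $x_1,\dots,x_T$ in a set $\mathcal C$ and loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$. On trial $t$:

1. Learner is shown $x_t$.
2. Learner plays an action $a_t\in[K]$.
3. Learner is shown $\ell_{t,a_t}$.

The regret against a policy $\boldsymbol y\in[K]^T$ is $R(\boldsymbol y):=\sum_t(\ell_{t,a_t}-\ell_{t,y_t})$.

Learner has two aids. The first is a tree of subsets of $\mathcal C$, called *cells*. Its root is $\mathcal C$, each internal cell is partitioned into at most $A$ children ($A\ge2$), and all leaves have depth $J\ge1$. The second is a set of $N$ *sketches*, which are functions $\sigma:\mathcal C\to[K]\cup\{\bot\}$. The value $\bot$ means "undecided". A typical sketch is undecided on a thin slab and names an action on each side of it.

**Definition 3.1.** *A description of $\boldsymbol y$ assigns a sketch $\sigma_v$ to every cell $v$. Writing $\mathcal U_v:=\{t\mid x_t\in v,\ \sigma_v(x_t)=\bot\}$, we require that:*

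- *$\sigma_v(x_t)=y_t$ whenever $x_t\in v$ and $t\notin\mathcal U_v$;*
- *$\mathcal U_b\subseteq\mathcal U_v$ whenever $b$ is a child of $v$.*

**Definition 3.2.** *Given a description, let $n_v:=|\mathcal U_v|$. Let $\Psi(v):=n_v$ if $v$ is a leaf, and otherwise let*
$$\Psi(v):=\min\Big\{n_v,\ \sqrt{Kn_v}+\sum_{b\text{ child of }v}\Psi(b)\Big\}.$$

A cell is thus charged only for its undecided trials. For every depth $j^*\le J$,
$$\Psi(\mathcal C)\le\sum_{\operatorname{depth}(v)<j^*}\sqrt{Kn_v}+\sum_{\operatorname{depth}(v)=j^*}n_v.\tag1$$

Our main result is the following.

**Theorem 3.3.** *Let $\lambda:=\max\{100,\lceil\log(2KTNA^J)\rceil\}$. For every policy $\boldsymbol y$ and every description of it, our algorithm BANDCHAIN obtains*
$$\mathbb E[R(\boldsymbol y)]\le\big(A^2\lambda^{7J+1}\big)^{12}\big(\sqrt{KT}+\Psi(\mathcal C)\big).$$
*Given the cells containing $x_t$ and the values of the sketches there, a trial takes time $N^2\lambda^{\mathcal O(1)}$. If the sketches are the $K+1$ constant functions, it takes time $\lambda^{\mathcal O(1)}$.*

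Nothing is assumed about how the undecided regions of different sketches overlap.

In all applications, cells of depth $j$ have size $\rho^j$, where $\rho:=2^{-\lceil\sqrt{\log T\log\log T}\rceil}$, and $J$ is the least integer with $\rho^J\le1/T$. We will have $A=\rho^{-\mathcal O(1)}$ and $N=T^{\mathcal O(1)}$. Then $\lambda\in\mathcal O(\log T)$ and the leading factor is $\mathcal O^*(1)$.

### 3.2 Bandits in a Metric Space

Let the contexts be arbitrary points of a metric space with diameter at most 1 and a known constant bound on its doubling dimension. Learner has a distance oracle.

**Definition 3.4.** *Given $\boldsymbol y$, let $\mathcal M(r)$ be the set of trials $t$ for which some $x_{t'}$ within distance $r$ of $x_t$ has $y_{t'}\ne y_t$. Let $\mathcal N(r)$ be the least number of sets of diameter at most $r$ that cover the contexts of these trials.*

**Theorem 3.5.** *With per-trial time $\mathcal O^*(1)$ we obtain, for all $\boldsymbol y$ and all $\epsilon\in[1/T,1]$,*
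$$\mathbb E[R(\boldsymbol y)]\in\mathcal O^*\Big(\sqrt{KT}+|\mathcal M(\epsilon)|+\max_{\epsilon\le r\le1}\sqrt{K\,\mathcal N(r)\,|\mathcal M(r)|}\Big).$$

In the optimally tuned bounds of [1, 2], the covering number is multiplied by $T$. Here it is multiplied only by the number of trials near the boundary.

### 3.3 Decision Boundaries in Euclidean Space

Now let $\mathcal C=[0,1)^d$ with $d\ge2$. Before play, Nature draws all contexts and losses from any joint distribution in which each $x_t$ has density at most $\kappa$. We treat $d$ and $\kappa$ as constants. For $\hat y:\mathcal C\to[K]$ we write $R(\hat y)$ for the regret against $y_t:=\hat y(x_t)$.

**Definition 3.6.** *Fix a set $\mathcal X$ that almost surely contains all contexts. Let $\alpha(\hat y)$ be the least $\alpha$ such that, for every $r\in\{1,\frac12,\frac14,\dots\}$, at most $\alpha r^{1-d}$ dyadic cubes of side $r$ contain two points of $\mathcal X$ on which $\hat y$ differs.*

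**Theorem 3.7.** *With per-trial time polylogarithmic in $T$ we obtain, for all $\hat y$,*
$$\mathbb E[R(\hat y)]\in\mathcal O^*\big((1+\alpha(\hat y))\,T^{\frac{d-1}d}K^{\frac1d}\big).$$

Each counted cube lies in the $\sqrt d\,r$-neighbourhood of the boundary used in [1, Definition 3.8]. So $\alpha(\hat y)$ is finite whenever the boundary volume of that paper is, and for bounded densities we improve its Theorem 3.9.

For smoother boundaries, fix known constants $L\ge1$, $M\ge2$ and $\bar\beta\ge1$.

**Definition 3.8.** *For a function $g$ and a cube $Q$, let $e_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree less than $\beta$. An $L$-Lipschitz function $g:[0,1]^{d-1}\to[-L,L]$ is $\beta$-regular if, for every dyadic $r$, the average of $e_Q(g)$ over the dyadic cubes of side $r$ is at most $Lr^\beta$. The class $\mathcal Y_\beta$ consists of all policies*
$$\hat y(x)=\phi\big(\operatorname{sign}(x_{i_1}-g_1(x_{-i_1})),\dots,\operatorname{sign}(x_{i_M}-g_M(x_{-i_M}))\big)$$
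*with $i_1,\dots,i_M\in[d]$, with $\beta$-regular $g_1,\dots,g_M$, and with $\phi:\{-1,0,1\}^M\to[K]$.*

By Taylor's theorem, functions of bounded $\beta$-Hölder norm are $\beta$-regular for suitable $L$. So $\mathcal Y_\beta$ contains the boundary fragments of [4] and their Boolean combinations.

**Theorem 3.9.** *A single polynomial-time algorithm obtains, for all $\beta\in[1,\bar\beta]$ and all $\hat y\in\mathcal Y_\beta$,*
$$\mathbb E[R(\hat y)]\in\mathcal O^*\Big(\sqrt{KT}+T^{\frac{d-1}{d-1+\beta}}K^{\frac\beta{d-1+\beta}}\Big).$$
*For $M=2d$ and some $L$ depending only on $d$, the class $\mathcal Y_2$ contains every policy that plays one action on a closed convex set and another elsewhere.*

### 3.4 Lower Bounds

**Theorem 3.10.** *Let the contexts be i.i.d. and uniform. Against any algorithm, each of the following expected regrets can be forced.*

- *(a) $\Omega(\sqrt{KT}+T^{\frac{d-1}{d-1+\beta}})$ for some $\hat y\in\mathcal Y_\beta$. For $K=2$ this holds even if Learner sees all losses.*
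- *(b) $\Omega(T^{\frac{d-1}d}K^{\frac1d})$ for some $\hat y$ with $\alpha(\hat y)\le1$.*
- *(c) $\Omega(T^{\frac d{d+1}})$ for some $\hat y$, depending on $T$, whose boundary has volume at most $2d$.*
- *(d) $\Omega(T^{\frac{d-1+\beta}{d-1+2\beta}})$ for some $\hat y\in\mathcal Y_\beta$, if $\boldsymbol\ell_t$ may depend on $a_1,\dots,a_{t-1}$.*

*In (a), (b) and (c) the context/loss pairs are i.i.d.*

By (a) and (b), our exponents of $T$ are optimal, and so is the exponent of $K$ in Theorem 3.7. We leave open the best dependence on $K$ in Theorem 3.9 when $\beta<d-1$. By (c), the boundary must be controlled at every scale: the exponent of [1] is the right one for a bound that is uniform in the volume alone. By (d), the exponents in the "Previous" column of our table are optimal for $\mathcal Y_\beta$ against an adaptive adversary.

## 4 The Algorithm

We use the constants
$$\Lambda:=\lambda^{7J},\qquad\theta:=\lambda A^2\Lambda,\qquad D:=\theta^2.$$
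A *scale* is an element of $\{4,8,\dots,2^\lambda\}$. All components use independent randomness.

### 4.1 The Idea

Exploring at rate $1/s$ costs about $K/s$ per trial and reveals any action with a total advantage of about $s$. If we knew the description, we would use $s=\sqrt{Kn_v}$ on $\mathcal U_v$. As we do not, we make exploration pay for itself.

On each trial a *manager* proposes a *default action* $\bar a_t$. A *scout* may deviate from it, and outputs a *certificate* $f_t\ge0$. Certificates have two properties:

- Their sum is backed by real savings over the defaults, up to the cost of slow exploration (Lemma A.2).
- If the comparator greatly outperforms the defaults on $\mathcal U_v$, certificates accumulate on $\mathcal U_v$ (Lemma A.3).

The manager uses them to decide which trials to pass to smaller cells.

A scout explores a random sample of its children quickly, by recursion. When this pays, it promotes the sketches that were undecided there, and samples their undecided regions more often. Many sketches may claim one certificate, as do all slabs through one point, and we cannot afford to explore them all. A promotion therefore only doubles a weight, and trials are sampled in proportion to the total weight on them. Each rank has its own sample, so that no sample influences its own input.

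### 4.2 Bettors

BETTOR$(v,s)$ takes an internal cell $v$ and a scale $s$. It has a *specialist* $(b,\sigma,\sigma')$ for each child $b$ of $v$ and each pair of sketches. This specialist is *awake* on trial $t$ if $x_t\in b$, $\sigma(x_t)=\bot$ and $\sigma'(x_t)\neq\bot$, and it then *advises* $\sigma'(x_t)$. Each specialist has a weight, initially 0.

**Algorithm 1: BETTOR$(v,s)$, given trial $t$ and default $\bar a_t$**

1. Add $2^{-4\lambda}$ to every awake weight.
2. Let $Z$ be the maximum of 1 and the total awake weight. Divide the awake weights by $Z$ and output $f_t:=s\ln Z$.
3. Let $q_a$ be the total awake weight advising $a$. Do one of the following.
   - With probability $1/2$, play $\bar a_t$ and divide all awake weights by $1-2\ell_{t,\bar a_t}/s$.
   - For each $a$, with probability $q_a/2$, play $a$ and divide the awake weights advising $a$ by $1+2\ell_{t,a}/(sq_a)$.
   - With the remaining probability, play $\bar a_t$.

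Weights are at most 2 at the end of every trial. Hence $f_t\le2^\lambda\ln(3N^2)\le2^{2\lambda}$.

### 4.3 Scouts

If $v$ is a leaf, SCOUT$(v,s)$ plays the default and outputs 0. Otherwise it owns a BETTOR$(v,s)$ and the following structure.

For every scale $u$, each sketch has a *$u$-rank* and a *$u$-credit*, both initially 0. A sketch is *$u$-live* on trial $t$ if it is undecided on $x_t$ and has been undecided on at most $u^2/K$ of the scout's trials so far, $t$ included. For $k\in\{0,\dots,2\lambda\}$ let
$$W_{u,k}(t):=2^{k-2\lambda}\cdot\#\{\text{$u$-live sketches of $u$-rank at least }k\}.$$
Let $\omega_{u,k}(t)$ be the least element of $\{2^{-\lambda},\dots,\frac12,1\}$ that is at least $\min\{1,W_{u,k}(t)\}$.

For each pair $(u,k)$, the scout's trials are divided into *batches*. Suppose that $t$ is its $c$-th trial with $x_t$ in the child $b$ and $\omega_{u,k}(t)=\omega$. Then the $(u,k)$-batch of $t$ has label $(b,\omega,\lfloor\log c\rfloor)$. There are at most $2\lambda^2$ labels per child.

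The scout has $H\le\lambda^3$ *channels*. One leads to its bettor. The others are the triples $(u,k,z)$, where $z\ge u$ is a scale. For each such triple and each $(u,k)$-batch $(b,\omega,m)$ there is a separate *sub-scout* SCOUT$(b,z)$. When the batch opens, this sub-scout is *funded*, independently, with probability
$$p:=\min\{1,\max\{\omega,\ z/s\}\}.$$

**Algorithm 2: SCOUT$(v,s)$, given trial $t$ and default $\bar a_t$**

1. Find the $(u,k)$-batch of $t$ for every $(u,k)$. Draw a channel uniformly at random.
2. If it is the bettor's channel, let the bettor play, output its certificate, and stop.
3. Otherwise call it $(u,k,z)$, and take the sub-scout of this channel and batch. If it is unfunded, play $\bar a_t$, output 0, and stop.
4. Let the sub-scout play, and output its certificate $f_t$.
5. If its funding probability $p$ is less than 1, add $f_t/p$ to the $u$-credit of every $u$-live sketch of $u$-rank exactly $k$.
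6. *Promote* every sketch whose $u$-credit has reached $\theta u$: increase its $u$-rank by 1 and reset that credit to 0.

Ranks never exceed $2\lambda$, since a live sketch of that rank forces $p=1$ when $k=2\lambda$.

### 4.4 BANDCHAIN

Every cell has a manager, and the root's manager receives every trial. A manager's $c$-th trial belongs to its *epoch* of scale $s$, where $s$ is the least scale with $s^2\ge Kc$. An epoch thus has at most $s^2/K$ trials.

At the start of an epoch, each sketch is given a *voting weight* of 1 and a *covering weight* $w_\sigma:=1/N$. The epoch is divided into *phases*. The $i$-th phase has *threshold* $\tau:=2^{\lfloor(i-1)/D\rfloor}$ and a fresh SCOUT$(v,s)$. A sketch is *eligible* on trial $t$ if it is undecided on $x_t$ and has been undecided on at most $\tau^2/(KD^6)$ of the epoch's trials so far, $t$ included.

**Algorithm 3: the manager of $v$, given trial $t$**

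1. If $v$ is internal and the eligible sketches have total covering weight at least 1, *pass* the trial to the manager of the child containing $x_t$, and stop. Otherwise *keep* it.
2. Each sketch with $\sigma(x_t)\ne\bot$ votes for $\sigma(x_t)$. Let $\pi_a$ be the fraction of the voters' voting weight that is on $a$, and draw $\bar a_t\sim\pi$. If nobody votes, let $\bar a_t:=1$ and omit the update in step 3.
3. Toss a fair coin. On heads, play $\bar a_t$ and let $f_t:=0$. Divide the voting weights on $\bar a_t$ by $1+\ell_{t,\bar a_t}/(s\pi_{\bar a_t})$, and then rescale the voters' weights to restore their total.
4. On tails, let the scout play and receive $f_t$.
5. If the certificates of the phase's kept trials now sum to at least $\tau$, then $t$ *closes* the phase. Multiply each $w_\sigma$ by $\exp(\chi_\sigma/\tau)$ and start the next phase. Here $\chi_\sigma$ is the sum of certificates over the phase's kept trials, other than $t$, on which $\sigma$ was eligible.

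Certificates sum to less than $2^{3\lambda}$, so an epoch has at most $4\lambda D$ phases.

## A Certificates

Here we establish the two properties of certificates. Appendix B then proves the theorems in order. Fix a policy $\boldsymbol y$ and a description of it, and define
$$\delta_t:=\ell_{t,\bar a_t}-\ell_{t,y_t},\qquad\gamma_t:=\ell_{t,\bar a_t}-\ell_{t,a_t}.$$
These are the regret of the default and our saving over it, so $R(\boldsymbol y)=\sum_t(\delta_t-\gamma_t)$.

### A.1 Bettors

**Lemma A.1.** *Let BETTOR$(v,s)$ receive a set $S$ of trials, which may be chosen adaptively.*

- *(a) $\mathbb E[f(S)]\le2\,\mathbb E[\gamma(S)]+5K\,\mathbb E|S|/s$.*
- *(b) Fix an interval, and a specialist that advises $y_t$ whenever awake. Let $I$ be the trials of $S$ in the interval on which it is awake. With probability at least $1-e^{-\lambda^2}$ we have $\delta(I)\le f(I)+2\lambda^2s$.*

*Proof.* (a) Step 1 adds at most $1/s^2$ to the total weight, and step 2 removes $Z-1\ge f_t/s$. Step 3 multiplies an awake weight advising $a$ by a factor of expectation
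$$1+\frac{\ell_{t,\bar a_t}/s}{1-2\ell_{t,\bar a_t}/s}-\frac{\ell_{t,a}/s}{1+2\ell_{t,a}/(sq_a)}\le1+\frac{\ell_{t,\bar a_t}-\ell_{t,a}}s+\frac4{s^2}+\frac2{s^2q_a}.$$
The conditional expectation of $\gamma_t$ is $\frac12\sum_aq_a(\ell_{t,\bar a_t}-\ell_{t,a})$. So the expected increase of the total weight is at most that of $(2\gamma_t-f_t)/s+(5+2K)/s^2$. The total weight starts at 0 and stays non-negative, and $5+2K\le5K$.

(b) Let $d_t$ be the number by which step 3 divides the specialist's weight. Its conditional expectation is $1-\delta_t/s\le e^{-\delta_t/s}$, so $\prod_{t\in I}d_te^{\delta_t/s}$ has expectation at most 1. By Markov's inequality, $\delta(I)/s\le\lambda^2-\sum_{t\in I}\ln d_t$ with the stated probability. Following the weight through $I$ gives $2\ge2^{-4\lambda}\prod_{t\in I}e^{-f_t/s}/d_t$. Hence $-\sum_{t\in I}\ln d_t\le f(I)/s+\lambda^2$. ∎

### A.2 Certificates are Backed by Savings

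For the whole run of BANDCHAIN, let $F:=\mathbb E\sum_tf_t$ and $G:=\mathbb E\sum_t\gamma_t$. Let $\Sigma$ be the expected sum of the scales of all epochs that occur.

**Lemma A.2.** $G\ge F/4-3\Lambda\Sigma$.

*Proof.* The *charge* of a scout of scale $s$ that receives the trials $S$ is $K|S|/s$. We first bound the expected charge of its sub-scouts.

Fix a channel $(u,k,z)$ and a pair $(b,\omega)$, and let $c$ be the number of trials of $S$ with this pair. The batch $(b,\omega,m)$ has at most $2^m$ trials and opens only if $c\ge2^m$. Its coin is tossed when it opens. So these sub-scouts have total expected charge at most $2Kp\,\mathbb E[c]/z$.

We have $p/z\le\omega/u+1/s$. Also $\omega_{u,0}(t)=2^{-\lambda}$ and $\omega_{u,k}(t)\le2^{-\lambda}+2W_{u,k}(t)$. Summing, the expected charge of all sub-scouts is at most
$$4H\frac{K\,\mathbb E|S|}s+4\lambda\sum_u\sum_{k\ge1}\frac Ku\,\mathbb E\sum_{t\in S}W_{u,k}(t).\tag2$$

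Let $N_{u,k}$ be the number of sketches that ever reach $u$-rank $k$. A sketch is $u$-live on at most $u^2/K$ trials, so
$$\frac Ku\sum_{t\in S}W_{u,k}(t)\le u\,2^{k-2\lambda}N_{u,k}.$$
Credit is awarded in rank $k-1$ only when $p<1$, and then $W_{u,k-1}(t)\le p$. The total credit awarded on such a trial, multiplied by $2^{k-1-2\lambda}$, is therefore at most $f_t$. Each promotion uses credit at least $\theta u$. So $\theta u\,2^{k-1-2\lambda}N_{u,k}$ is at most the sum of the certificates from the channels $(u,k-1,\cdot)$. The second term of (2) is thus at most $8\lambda\,\mathbb E[f(S)]/\theta$.

Call the managers' scouts generation 0, their sub-scouts generation 1, and so on. Let $C_i$ be the total expected charge of generation $i$, noting that $C_0\le\Sigma$. A trial visits at most one scout per generation, so
$$C_{i+1}+F/\theta\le4\lambda^3(C_i+F/\theta).$$
Only generations $i<J$ have bettors, and $\sum_{i<J}C_i\le\Lambda(\Sigma+F/\theta)$. On trials that reach no bettor, $f_t=\gamma_t=0$. Lemma A.1(a) now gives $F\le2G+5\Lambda(\Sigma+F/\theta)$. The result follows as $\theta\ge10\Lambda$. ∎

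### A.3 Certificates Detect Regret

**Lemma A.3.** *Run SCOUT$(v,s)$ on a fixed set $S$ of trials with fixed defaults, where $v$ has height $h$. With probability at least $1-e^{-\lambda^2/2}$, every interval $I$ of $S$ satisfies*
$$\delta(I\cap\mathcal U_v)\le\lambda^{7h}V(I),\qquad\text{where }V(I):=f(I\cap\mathcal U_v)+As+\theta\Psi(v).$$

*Proof.* We prove this by induction on $h$, with failure probability $\epsilon_h:=(A\lambda^5)^hT^2e^{-\lambda^2}$. This suffices, since $\ln\epsilon_h\le2\lambda+5\lambda\ln\lambda-\lambda^2\le-\lambda^2/2$.

If $\Psi(v)=n_v$, as at a leaf, the claim is trivial. So let $\Psi(v)=\sqrt{Kn_v}+\sum_b\Psi(b)$ with $n_v\ge1$, and put $\Lambda':=\lambda^{7(h-1)}$. Let $u$ be the least scale with $u^2\ge Kn_v$. Then $u\le4\sqrt{Kn_v}$, and $\sigma_v$ is $u$-live on all of $S\cap\mathcal U_v$. Ranks, credits and batches below refer to this $u$.

*Independence.* Draw all randomness in advance. For the analysis, let each unfunded sub-scout also run on the trials of its channel and batch, with its actions and outputs discarded. Whether a sketch has rank at least $k$ depends only on credit awarded in lower ranks. By induction on $k$, the $(u,k)$-batches are determined by the channel draws and by the funding coins and internal randomness of sub-scouts of rank less than $k$. They are therefore independent of the funding coins and internal randomness in rank $k$.

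In particular, the inductive hypothesis applies to each of the at most $5\lambda^4A$ sub-scouts. We assume that its conclusion holds for all of them.

*Routing.* Fix $k$ and an interval $I$. For a batch label $B=(b,\omega,m)$, let $I_B$ be the trials of $I\cap\mathcal U_b$ whose $(u,k)$-batch is $B$. Membership of $I_B$ is determined before the channel is drawn, and $|\mathcal U_b|\le u^2$. By Azuma's inequality, except with probability $e^{-\lambda^2}$,
$$\delta(\{t\in I_B\mid t\text{ has channel }(u,k,z)\})\ge\delta(I_B)/H-2\lambda u.\tag3$$
Define $\xi_B$ by
$$\delta(I_B)=H\big(\Lambda'(2\xi_B+\theta\Psi(b))+2\lambda u\big).\tag4$$
By (3) and the inductive hypothesis, the sub-scout of batch $B$ and scale $z$ outputs at least $2\xi_B-Az$ in total on $I_B$.

Call $B$ *large* if $\xi_B\ge Au$. For large $B$, let $z_B\ge u$ be the greatest scale with $Az_B\le\xi_B$. Since $\xi_B\le T$, we have $\xi_B<2Az_B$. The sub-scout of scale $z_B$ outputs at least $\xi_B$ on $I_B$. Let $p_B$ be its funding probability and $X_B$ the indicator that it is funded.

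*Sampling.* Let $\mathcal B$ be the set of large $B$ with $p_B<1$. For $B\in\mathcal B$ we have $p_B\ge z_B/s$, so $\xi_B/p_B\le2As$. Condition on the channel draws and the lower ranks. This fixes all $\xi_B$ and $p_B$, and leaves the $X_B$ independent with means $p_B$. Any random $Y\in[0,1]$ has $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. So by Markov's inequality, except with probability $e^{-\lambda^2}$,
$$\sum_{B\in\mathcal B}\xi_B\le2\sum_{B\in\mathcal B}X_B\xi_B/p_B+4\lambda^2As.\tag5$$
We assume (3) and (5) for all $k$, $z$, $B$ and $I$.

*Intervals without promotion.* Suppose that $\sigma_v$ has rank $k$ throughout $I$ and is not promoted on any trial of $I$. Then $\sum_{B\in\mathcal B}X_B\xi_B/p_B$ is at most the credit that $\sigma_v$ earns during $I$, which is less than $\theta u$. Large batches with $p_B=1$ are funded, so their $\xi_B$ sum to at most $f(I\cap\mathcal U_v)$. Every remaining batch has $\xi_B<Au$. Hence
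$$\sum_B\xi_B\le2\theta u+4\lambda^2As+f(I\cap\mathcal U_v)+2\lambda^2A^2u.$$
Substitute this into (4) and use $4\lambda^2A^2+4\lambda^3A\le\theta$. This gives
$$\sum_b\delta(I\cap\mathcal U_b)\le H\Lambda'\Big(2f(I\cap\mathcal U_v)+8\lambda^2As+5\theta u+2\lambda^2\theta\sum_b\Psi(b)\Big)\le8\lambda^5\Lambda'V(I).\tag6$$

*Trials decided by a child.* The specialist $(b,\sigma_v,\sigma_b)$ is awake exactly on the trials of $\mathcal U_v\setminus\mathcal U_b$ with context in $b$, and there it advises $y_t$. For each $b$ and $I$, apply Lemma A.1(b), together with the analogue of (3) for the bettor's channel. We obtain
$$\delta\Big(I\cap\mathcal U_v\setminus\bigcup_b\mathcal U_b\Big)\le H\big(f(I\cap\mathcal U_v)+2\lambda^2As+2\lambda Au\big)\le8\lambda^5\Lambda'V(I).\tag7$$

*Conclusion.* Any interval $I$ consists of at most $2\lambda$ trials on which $\sigma_v$ is promoted, each with $\delta_t\le1$, and at most $2\lambda+1$ intervals to which (6) applies. As $V$ is monotone, adding (7) gives
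$$\delta(I\cap\mathcal U_v)\le(2\lambda+3)\,8\lambda^5\Lambda'V(I)\le\lambda^{7h}V(I).$$
The total failure probability is at most $5\lambda^4A\epsilon_{h-1}+6\lambda^4AT^2e^{-\lambda^2}\le\epsilon_h$. ∎

## B Proofs

### B.1 Theorem 3.3

Every trial is kept in exactly one epoch. Fix an epoch $e$, of scale $s$ at cell $v$, and condition on the history up to its start. Let $F_e$ be the sum of the certificates of its kept trials, and let $\tau_e$ be its last threshold. It closed $D$ phases at each smaller threshold, so
$$\tau_e\le1+F_e/D.\tag8$$
The fair coin is independent of $\delta_t$. So in expectation, a sum of $\delta_t$ over kept trials inside or outside $\mathcal U_v$ is twice its part on heads, and also twice its part on tails.

*Kept trials outside $\mathcal U_v$.* Here $\sigma_v$ votes for $y_t$. On heads, the division lowers the logarithm of its voting weight by at most $\ell_{t,y_t}/s$ in expectation. The rescaling raises it by at least the fraction of the voters' weight that was removed. This fraction has expectation
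$$\sum_a\frac{\pi_a^2\,\ell_{t,a}/s}{\pi_a+\ell_{t,a}/s}\ge\frac1s\Big(\sum_a\pi_a\ell_{t,a}-\frac Ks\Big).$$
The weight starts at 1 and never exceeds $N$, and there are at most $s^2/K$ trials. So these trials contribute at most $2s(\ln N+1)\le2\lambda s$ to $\mathbb E\sum_t\delta_t$.

*Kept trials in $\mathcal U_v$.* If $\Psi(v)=n_v$ they contribute at most $\Psi(v)$. Otherwise $v$ is internal and $\Psi(v)\ge\sqrt{Kn_v}$.

Consider the trials and defaults that a phase's scout would receive if the phase never closed. They are independent of that scout's randomness, because ancestors never use information from descendants, voting weights change only on heads, and covering weights are constant within a phase. The actual input is a prefix of this sequence, so Lemma A.3 applies.

Let $\chi_i$ be the sum of the certificates of the kept trials of phase $i$ that lie in $\mathcal U_v$, excluding a closing trial. Note that $\chi_i$ is less than the threshold $\tau_i$. Allowing 1 for the closing trial and 1 for the failure event, the tails of the phase contribute in expectation at most
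$$\Lambda(\chi_i+As+\theta\Psi(v))+2.$$

Phases with $\tau_i<D^3\sqrt{Kn_v}$ have $\sum_i\chi_i\le2D^4\Psi(v)$. In the later phases $\sigma_v$ is eligible on every trial of $\mathcal U_v$, so closing phase $i$ multiplies $w_{\sigma_v}$ by $e^{\chi_i/\tau_i}$. Once $w_{\sigma_v}\ge1$ in such a phase, every trial of $\mathcal U_v$ is passed. The later phases therefore have $\sum_i\chi_i/\tau_i\le\ln N+1$, and so $\sum_i\chi_i\le\lambda\tau_e$.

By (8), the whole epoch contributes at most
$$2\lambda s+8\lambda D\big(\Lambda As+\Lambda\theta\Psi(v)+2\big)+4\Lambda D^4\Psi(v)+2\Lambda\lambda\Big(1+\frac{\mathbb EF_e}D\Big)\le D^2s+D^5\Psi(v)+\frac{\mathbb EF_e}8.$$

Since $\sum_bn_b\le n_v$, we have $\sum_b\Psi(b)\le\Psi(v)$. So $\Psi$ sums to at most $\Psi(\mathcal C)$ over the cells of any one depth. There are at most $\lambda$ depths, and at most $\lambda$ epochs per cell. Hence
$$\mathbb E\sum_t\delta_t\le D^2\Sigma+D^6\Psi(\mathcal C)+F/8.\tag9$$

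*Passed trials.* On a kept trial at an internal cell, the eligible covering weight is less than 1. Since $e^x\le1+2x$ on $[0,1]$, closing a phase raises the total covering weight by at most $2\sum_\sigma w_\sigma\chi_\sigma/\tau\le2$. The total thus stays below $1+8\lambda D\le D^2$.

Every passed trial has eligible weight at least 1, and every sketch is eligible on at most $\tau_e^2/(KD^6)$ trials. So the number $c_e$ of passed trials satisfies $\sqrt{Kc_e}\le\tau_e/D^2$. If $c_e\ge1$ then $\tau_e\ge2$, and (8) gives $\sqrt{Kc_e}\le2F_e/D^3$.

The scales of a manager that receives $c$ trials sum to at most $8\sqrt{Kc}$. By subadditivity of the square root,
$$\Sigma\le8\sqrt{KT}+16AF/D^3.\tag{10}$$

*The regret.* Combining (9), Lemma A.2 and (10) gives
$$\mathbb E[R(\boldsymbol y)]\le2D^2\Sigma+D^6\Psi(\mathcal C)-\frac F8\le16D^2\sqrt{KT}+D^6\Psi(\mathcal C)+\Big(\frac{32A}D-\frac18\Big)F.$$
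The last term is non-positive, and $D^6=(A^2\lambda^{7J+1})^{12}$.

*The running time.* A trial visits at most $J+1$ managers, at most $J+1$ scouts and at most one bettor. We create components and weights when first needed and store them in balanced search trees. This gives the general bound.

With constant sketches, only the sketch $\bot$ is ever live or eligible. The voters, and the specialists of any one child that can be awake, each form an array of $K$ weights. On such an array we need to apply an affine map to all entries, change one entry, compute the sum, and sample an entry. A lazily expanded binary tree that stores subtree sums and pending affine maps does each of these in time $\mathcal O(\log K)$. ∎

### B.2 Theorem 3.5

We build the cells online. A context in a cell of depth $j-1$ joins the first child whose centre is within distance $\rho^j/2$ of it. If there is none, it becomes the centre of a new child. Cells of depth $j$ have diameter at most $\rho^j$, and sibling centres are more than $\rho^j/2$ apart, so $A=\rho^{-\mathcal O(1)}$. The construction depends only on the contexts and takes time $\mathcal O(AJ)$ per trial. We may therefore apply Theorem 3.3, with each context replaced by its path in $[A]^J$.

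We use the constant sketches. Let $\sigma_v$ be $\bot$ if $\boldsymbol y$ takes two values on the trials of $v$, and the appropriate action otherwise. All trials of an undecided cell of depth $j$ lie in $\mathcal M(\rho^j)$.

Take a set of diameter at most $\rho^j$, and a cell of depth $i-1$ with $i\le j$. The children that meet the set have $\rho^i/2$-separated centres lying in a set of diameter $2\rho^i$. Their number is thus at most a constant $C$. So at most $C^j\mathcal N(\rho^j)$ cells of depth $j$ are undecided. By Cauchy–Schwarz, their terms $\sqrt{Kn_v}$ sum to at most $\sqrt{KC^j\mathcal N(\rho^j)|\mathcal M(\rho^j)|}$.

Now apply (1) with the least $j^*$ such that $\rho^{j^*}\le\epsilon$, noting that $JC^J\in\mathcal O^*(1)$. ∎

### B.3 Theorem 3.7

The cells of depth $j$ are the dyadic cubes of side $r=\rho^j$, and the sketches are constant. Let $\sigma_v$ be $\bot$ on the cubes counted in Definition 3.6, and the appropriate action on the others. We have $\mathbb En_v\le\kappa Tr^d$, so summing over this depth gives
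$$\mathbb E\sum_v\sqrt{Kn_v}\le\alpha(\hat y)\sqrt{\kappa KTr^{2-d}},\qquad\mathbb E\sum_vn_v\le\alpha(\hat y)\kappa Tr.$$
Apply Theorem 3.3 to each realisation of the data, and use (1) with the least $j^*$ such that $\rho^{j^*}\le(K/T)^{1/d}$. Every depth contributes $\mathcal O(\alpha(\hat y)T^{(d-1)/d}K^{1/d})$. Finally, $\sqrt{KT}\le T^{(d-1)/d}K^{1/d}$. ∎

### B.4 Theorem 3.9

*The sketches.* We use the cells of Section B.3. For each dyadic cube $Q\subseteq[0,1]^{d-1}$ of side at least $\rho^J$, take a uniform $1/T$-net of the polynomials of degree less than $\bar\beta$ that are bounded by $2L$ on $Q$. These nets contain $T^{\mathcal O(1)}$ polynomials in all.

A *slab* is a set $\{x\mid|x_i-P(x_{-i})|\le3h\}$, where $P$ is one of these polynomials and $h\in[1/T,4L]$ is a power of two. A sketch is given by $M$ slabs and a map $\phi$. It is undecided on the union of the slabs, and elsewhere applies $\phi$ to the signs of the quantities $x_i-P(x_{-i})$. So $N=T^{\mathcal O(1)}$.

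*The description.* Consider one graph $g$ of $\hat y$, with coordinate $i$. For a cell $v$, let $Q$ be its projection along coordinate $i$. Let $h_v$ be the least power of two that is at least $e_Q(g)+1/T$, and choose $P_v$ from the net within $h_v$ of $g$ on $Q$.

We assign slabs from the root down. A cell takes the slab $(P_v,h_v)$ if it is the root or if $h_v\le h/2$, where $(P,h)$ is its parent's slab. Otherwise $h\le h_v$, and it inherits the parent's slab.

When a non-root cell takes a new slab, the points of $v$ in it satisfy $|x_i-P(x_{-i})|\le4h_v+h\le3h$. So the undecided regions are nested. Within $v$ and outside its slab, the sign of $x_i-g(x_{-i})$ is computed correctly. Doing this for all $M$ graphs gives a description of $\hat y$.

*Its cost.* Within $v$, the slab lies in $\{|x_i-g(x_{-i})|\le4h_v\}$. By $\beta$-regularity, the undecided regions of the cells of side $r$ have total volume $\mathcal O(r^\beta+1/T)$. If $r\ge1/T$, the Lipschitz condition gives $h_v\in\mathcal O(r)$ and shows that only $\mathcal O(r^{1-d})$ of these regions are non-empty.

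Let $r_*:=(K/T)^{1/(d-1+\beta)}$, so that $r_*\ge r_*^\beta\ge1/T$. At a depth with $r>r_*$, the inequalities of Cauchy–Schwarz and Jensen give
$$\mathbb E\sum_v\sqrt{Kn_v}\in\mathcal O\big(\sqrt{KTr^{\beta+1-d}}\big)\subseteq\mathcal O\big(\sqrt{KT}+Tr_*^\beta\big).$$
At the first depth with $r\le r_*$ we have $\mathbb E\sum_vn_v\in\mathcal O(Tr_*^\beta)$. Equation (1) and Theorem 3.3 give the regret bound.

*Convex sets.* Intersect the set with $[0,1]^d$; we may assume that the result is non-empty. It is the intersection of its supporting halfspaces. Scale each normal to have maximum norm 1, and group the halfspaces by a coordinate in which the normal is $+1$ or $-1$. Each of the $2d$ groups intersects to one side of the graph of a convex or concave function on $\mathbb R^{d-1}$. This function is $\sqrt d$-Lipschitz, and bounded by $2d$ on the unit cube.

Say that it is a convex function $g$. Let $Q$ have side $r$ and centre $c$. Subtracting a supporting affine function at $c$ leaves a non-negative convex function, and $Q$ lies in the convex hull of the points $c\pm dr\mathbf e_i$. Hence, for $\beta=2$,
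$$e_Q(g)\le\sum_i\big(g(c+dr\mathbf e_i)-2g(c)+g(c-dr\mathbf e_i)\big).$$
Along a row of $1/r$ cubes in direction $i$, the $i$-th terms telescope to $\mathcal O(r)$. The average of $e_Q(g)$ is therefore $\mathcal O(r^2)$. ∎

### B.5 Theorem 3.10

We draw the instance and comparator at random before play. By averaging, some fixed choice is at least as hard. In (a), (c) and (d), every loss not specified equals $1/2$.

Parts (a) and (d) use the following *boxes*. Let $1/r$ and $1/h$ be integers, with $h$ a small constant times $r^\beta$. Divide $[0,1]^{d-1}$ into cubes of side $r$. A box of layer $i$ is the product of the central subcube, of side $r/2$, of one of these cubes with $(ih,(i+1)h)$.

Given a set of boxes in layer $i$, let $g$ equal $ih$ plus one smooth bump of height $h$ for each box. The bump is supported in the box's cube and is flat on the central subcube. By Taylor's theorem $g$ is $\beta$-regular. The policy that plays 2 when $ih<x_d<g(x_{-d})$, and 1 otherwise, thus lies in $\mathcal Y_\beta$. It plays 2 on the chosen boxes and 1 on all other boxes.

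**(a)** Take $r\in\Theta(T^{-1/(d-1+\beta)})$, so that each box has volume $\Theta(1/T)$. In each box of layer 0, let the loss of action 2 be always 0 or always 1, according to a fair coin. The comparator chooses the boxes of loss 0 and is optimal on every trial. Each first visit to one of these boxes causes expected regret $1/4$, even under full information. The expected number of such visits is $\Omega(r^{1-d})$.

The term $\sqrt{KT}$ is the lower bound of [3] for constant policies. For $K=2$ it is the classical bound for distinguishing two coins, which also holds under full information.

**(b)** Let $r$ be the least power of two with $Tr^d\ge K$. In each of the $r^{1-d}$ dyadic cubes touching the face $x_d=0$, a uniformly random action has loss 0 and the others have loss 1. Elsewhere all losses are 0. The comparator plays these actions in their cubes and action 1 elsewhere, so $\alpha(\hat y)\le1$.

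A cube is visited at least $K$ times with probability at least $1/2$. On its $i$-th visit, Learner has loss 0 with probability at most $i/K$. So each cube contributes regret $\Omega(K)$.

**(c)** Let $1/h:=\max\{4,\lceil(2T)^{1/(d+1)}\rceil\}$. Divide $\mathcal C$ into cubes of side $h$, each independently *good* with probability $h$. Action 2 has loss 0 on good cubes and loss 1 on the others.

From Learner's first use of action 2 in a cube, its expected excess loss there over action 1 is at least $\frac12(1-h)-\frac h2(1+Th^d)\ge0$. So its expected loss is at least $T/2$.

The comparator plays 2 on the first $h^{1-d}$ good cubes, or on all of them if there are fewer. Its boundary has volume at most $2d$. It uses at least $h^{1-d}/2$ cubes in expectation, so its expected loss is at most $T/2-hT/4$.

**(d)** Take $r\in\Theta(T^{-1/(d-1+2\beta)})$ and use all $n:=r^{1-d}/h$ boxes. Each is independently *good* with probability $1/4$. In a box that is not good, action 2 has loss 1. In a good box it has loss 0 up to and including Learner's first use of it there, and loss $1/2$ afterwards. The comparator chooses the good boxes of a uniformly random layer.

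Let $Z$ be the number of boxes in which Learner ever tries action 2. Given the history, an untried box is good with probability $1/4$. So Learner's expected loss is at least $T/2+\mathbb EZ/4$. The boxes have total volume $2^{1-d}$, so the comparator's expected loss is at most
$$\frac T2-\frac{hT}8\,2^{1-d}\Big(1-\frac{\mathbb EZ}n\Big).$$
The regret is therefore $\Omega(\min\{n,hT\})=\Omega\big(T^{\frac{d-1+\beta}{d-1+2\beta}}\big)$. ∎
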